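# Adaptive Consensus of Linear Multi-Agent Systems with Independently Designed Gain Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The edge-based and node-based adaptive dynamic protocols of Li, Liu, Ren and Xie need no knowledge of the communication graph, but all agents must use the same solution of a linear matrix inequality. This paper asks what happens when every agent picks its own solution. The agents are identical, stabilizable and detectable, with $q$ independent outputs and an observable part of order $n_o$. Either protocol is shown to converge for all such choices, on all undirected connected graphs, if and only if $n_o=q$, or $q=1$ and $n_o\le3$. In every other case two individually valid designs can cause exponential divergence, on any connected graph for the edge-based protocol and with two agents for the node-based one. The node-based protocol is then repaired without additional states or communication: each agent raises its coupling weight to a positive exponent of its own. If only one agent holds the smallest exponent, consensus with bounded weights is reached for all orders and all designs, under arbitrary switching among undirected connected graphs. Fixed directed graphs with a spanning tree, and nonidentical agents sharing their non-decaying modes, are also treated.

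**Keywords:** Multi-agent system, consensus, adaptive control, independent design, positive realness.

## 1 Introduction

Adaptive coupling weights allow linear agents to reach consensus without knowing the Laplacian spectrum of their network. Li, Liu, Ren and Xie [1] gave two such protocols for relative output measurements, with weights on the edges and on the nodes, respectively. Relative state feedback is considered in [2]. Later work covers directed graphs [3], output feedback on directed graphs [4], and bounded disturbances [5]. A general theory of diagonal adaptive gains is developed in [6].

The protocols in [1]–[5] retain one piece of global information. Their gain matrices come from a solution of a linear matrix inequality (LMI) or Riccati equation that is common to all agents. The LMI of [1] has infinitely many solutions, so agents that solve it separately need not obtain the same gain. They can follow a convention or negotiate a solution, but either is an agreement made before the consensus protocol starts. It is natural to ask whether this agreement is needed.

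This paper answers the question for identical stabilizable and detectable agents on undirected connected graphs.

1. The protocols of [1] tolerate all independent designs exactly when the output determines the observable state, or there is one output and the observable order is at most three (Theorem 3). The third-order integrators simulated in [1] lie on the boundary. A fourth integrator destroys the property, and so does an added velocity sensor.
2. The node-based protocol tolerates all independent designs, for agents of any order, once each weight $d_i$ is replaced by $d_i^{\gamma_i}$ and the smallest exponent is attained only once (Theorem 4). Exponents drawn independently from continuous distributions meet this condition almost surely.

Both convergence results allow arbitrary switching among undirected connected graphs.

The closest earlier work concerns heterogeneous networks. Individually designed controllers are available when there is an exosystem to follow [7], or when a designated root agent sets its input to zero [8]. No agent is designated here. Lee and Shim [9] show that strong constant coupling through different rank-deficient matrices is governed by a reduced "blended" system, whose stability they assume. Our divergence result uses the same high-gain mechanism, and Theorem 3 determines when the LMI excludes an unstable reduced system. Phase conditions for heterogeneous networks with time-invariant controllers appear in [10], and the common multiplier in Lemma 6 is an idea of Anderson et al. [11]. Node-dependent exponents occur in the update laws of [6] as tuning parameters, whereas here their difference is what produces convergence. To our knowledge, neither the classification nor the repair has appeared before.

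Section 2 collects preliminaries. Section 3 proves the classification and Section 4 the repair. Section 5 gives extensions, Section 6 examples, and Section 7 conclusions.

## 2 Notation and Graph Theory

The Euclidean norm is $|\cdot|$, $\|f\|_t=(\int_0^t|f|^2)^{1/2}$, and $\iota=\sqrt{-1}$. The inequality $G>0$ includes symmetry. A transfer matrix $R$ is *stable* if it is real rational and proper with all poles in the open left half-plane. Its zero-state response to $f$ is written $Rf$. By causality and Parseval's identity, $\|Rf\|_t\le\|R\|_\infty\|f\|_t$. Likewise, if $R(\iota\omega)+R(\iota\omega)^*\ge2\epsilon I$ for all $\omega$, then $\int_0^tf^TRf\ge\epsilon\|f\|_t^2$.

A graph on $N\ge2$ nodes has $a_{ij}=1$ if node $i$ receives information from node $j\ne i$, and $a_{ij}=0$ otherwise. Its Laplacian is $\mathcal L$. A *root* is a node with a directed path to every other node. For a switching graph the $a_{ij}(t)$ are piecewise constant, with no dwell time imposed. Given vectors $w_1,\dots,w_N$, put
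$$\xi_i=\sum_ja_{ij}(w_i-w_j),\qquad \Delta=\max_{i,j}|w_i-w_j|.$$

**Lemma 1.**

(1) For an undirected connected graph, $\sum_i\xi_i=0$ and
$$\sum_iw_i^T\xi_i=\sum_{i<j}a_{ij}|w_i-w_j|^2\ge\Delta^2/N.$$

(2) For a strongly connected graph, there are $p_i>0$ and $\lambda>0$, depending only on the graph, such that $\sum_ip_i\xi_i=0$ and $\sum_ip_iw_i^T\xi_i\ge\lambda\Delta^2$.

(3) If $b$ is a root, there are $p_i>0$ and $\lambda>0$, depending only on the graph and $b$, such that $\sum_{i\ne b}p_i(w_i-w_b)^T\xi_i\ge\lambda\Delta^2$.

**Proof.** The inequality in (1) is Cauchy–Schwarz along a path. For (2), take a positive left null vector $p$ of $\mathcal L$, for which $\sum_ip_iw_i^T\xi_i=\frac12\sum_{i,j}p_ia_{ij}|w_i-w_j|^2$. For (3), deleting row and column $b$ of $\mathcal L$ leaves a nonsingular M-matrix $\mathcal L_b$. Hence $D\mathcal L_b+\mathcal L_b^TD>0$ for some positive diagonal $D=\mathrm{diag}(p_i)$ [12]. ∎

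**Lemma 2.** Suppose that $\int_0^sf\le\beta$ for all $s\in[0,t]$, and that $\mu\ge0$ is absolutely continuous and nonincreasing. Then $\int_0^t\mu f\le\beta\mu(0)$.

**Proof.** With $\Phi(s)=\int_0^sf$, we have $\int_0^t\mu f=\mu(t)\Phi(t)+\int_0^t(-\dot\mu)\Phi\le\beta\mu(0)$. ∎

## 3 Consensus with Independently Designed Gains

The agents are
$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,\tag{1}$$
with $x_i\in\mathbf R^n$ and $y_i\in\mathbf R^q$. Throughout, $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $\operatorname{rank}C=q\ge1$. The rank of the observability matrix is $n_o$.

Agent $i$ chooses any $F_i$ with $A+BF_i$ Hurwitz and any $Q_i>0$ with
$$A^TQ_i+Q_iA-2C^TC<0.\tag{2}$$
A gain $K_i=Q_i^{-1}C^T$ obtained in this way is called *admissible*. The agent runs
$$\dot v_i=(A+BF_i)v_i-K_ir_i,\qquad u_i=F_iv_i.\tag{3}$$
Let $w_i=Cv_i-y_i$. The coupling signal $r_i$ uses only the differences $w_i-w_j=C(v_i-v_j)-(y_i-y_j)$ between neighbors.

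In the *edge-based protocol*,
$$r_i=\sum_jc_{ij}a_{ij}(w_i-w_j),\qquad \dot c_{ij}=\kappa_{ij}a_{ij}|w_i-w_j|^2,\tag{4}$$
where $\kappa_{ij}=\kappa_{ji}>0$ and $c_{ij}(0)=c_{ji}(0)\ge0$. In the *node-based protocol*,
$$r_i=d_i^{\gamma_i}\xi_i,\qquad \dot d_i=\tau_i|\xi_i|^2,\tag{5}$$
where $\tau_i$, $\gamma_i$ and $d_i(0)$ are positive. The protocols of [1] are the case $F_i=F$, $K_i=-L$, $\gamma_i=1$.

A protocol is said to *converge* if, from every initial condition, the solution exists for all $t\ge0$, $x_i-x_j\to0$, $v_i\to0$, and all weights have finite limits. These are the conclusions of Theorems 1 and 2 of [1].

### 3.1 The Error Dynamics

The variables $\eta_i=v_i-x_i$ satisfy
$$\dot\eta_i=A\eta_i-K_ir_i,\qquad w_i=C\eta_i,\tag{6}$$
which does not involve $F_i$.

Choose coordinates with $C=[I_q\ \ 0]$, and partition $A$ into blocks $A_{11},A_{12},A_{21},A_{22}$ accordingly. The unobservable subspace of $(A,C)$ is $\{0\}\times\mathcal N$, where $\mathcal N$ is that of $(A_{22},A_{12})$. Thus $(A_{22},A_{12})$ is detectable and has observable order $n_o-q$.

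For a gain $K$ with $G=CK$ invertible, write
$$K=\begin{bmatrix}G\\HG\end{bmatrix},\qquad Z(K)=A_{22}-HA_{12}.$$
In the coordinates $\delta=Ce$, $\zeta=[-H\ \ I]e$, the system $\dot e=Ae-Kr$ becomes
$$\dot\delta=\bar A_{11}\delta+A_{12}\zeta-Gr,\qquad \dot\zeta=\bar A_{21}\delta+Z(K)\zeta\tag{7}$$
for suitable $\bar A_{11},\bar A_{21}$. The eigenvalues of $Z(K)$ are called the *zeros* of $K$. They are the numbers $s$ for which
$$sz=Az-K\rho,\qquad Cz=0\tag{8}$$
has a solution $(z,\rho)$ with $z\ne0$, and they do not change when $K$ is scaled. We write $G_i,H_i,Z_i$ for the data of $K_i$.

The next lemma is the classical passification criterion [13].

**Lemma 3.** If $K$ is admissible, then $G>0$ and $Z(K)$ is Hurwitz. Conversely, if $G>0$ and $Z(K)$ is Hurwitz, then $\varrho K$ is admissible for all large $\varrho$.

**Proof.** An admissible gain has $G=CQ^{-1}C^T>0$. In the coordinates (7), $QK=C^T$ means $Q=\mathrm{diag}(G^{-1},P)$, and the lower right block of (2) is $Z^TP+PZ<0$. Conversely, take $P>0$ satisfying this inequality. By a Schur complement, $Q=\varrho^{-1}\mathrm{diag}(G^{-1},P)$ solves (2) for large $\varrho$, and $Q^{-1}C^T=\varrho K$. ∎

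**Lemma 4.** If $\|\Delta\|_t$ is bounded on the maximal interval of a solution, then that solution has all the properties required for convergence.

**Proof.** The weights are nondecreasing and bounded, since $|\xi_i|\le N\Delta$. The states therefore obey a linear system with bounded coefficients, so the solution is global. Moreover, $r_i\in L^2$. For $e=\eta_i-\eta_j$,
$$\dot e=(A-K_1C)e+K_1(w_i-w_j)-K_ir_i+K_jr_j.$$
The matrix $A-K_1C$ is Hurwitz by (2), and the input is in $L^2$, so $e\to0$. In the same way (3) gives $v_i\to0$. Hence $x_i-x_j=v_i-v_j-e\to0$. ∎

**Lemma 5.** Fix an agent $b$ and let $\delta_i=w_i-w_b$. Then
$$G_i^{-1}\dot\delta_i=-r_i+R_{ib}r_b+S_i\delta_i+\varepsilon_i.\tag{9}$$
Here $\varepsilon_i$ decays exponentially and is determined by the initial state, $S_i$ is stable, and so is
$$R_{ib}(s)=G_i^{-1}\left[I+A_{12}(sI-Z_i)^{-1}(H_b-H_i)\right]G_b.$$

**Proof.** Write $e=\eta_i-\eta_b$ in the coordinates (7) of $K_i$. The additional input $K_br_b$ contributes $G_br_b$ to $\dot\delta$ and $(H_b-H_i)G_br_b$ to $\dot\zeta$. Solve the equation for $\zeta$, whose matrix $Z_i$ is Hurwitz, and substitute into the equation for $\delta$. ∎

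We also need a truncation of (5). For a constant $k>0$, let
$$\mu_i=1/\max\{d_i^{\gamma_i},k\},\qquad \hat\xi_i=(1-\mu_id_i^{\gamma_i})\xi_i.$$
Then $\mu_i$ is nonincreasing and $\mu_i\le1/k$. Also $|\hat\xi_i|\le|\xi_i|$, and $\hat\xi_i=0$ unless $d_i<k^{1/\gamma_i}$, in which case $\mu_i=1/k$. Therefore
$$\mu_ir_i=\xi_i-\hat\xi_i,\qquad \|\hat\xi_i\|_t^2\le k^{1/\gamma_i}/\tau_i.\tag{10}$$

Below, $m$ denotes positive constants that may change from line to line. They may depend on the design and the initial condition, but not on $t$ or on the auxiliary parameters $h$ and $k$.

### 3.2 Consensus Under Compatible Gains

Admissible gains $K_1,\dots,K_N$ are called *compatible* if there are a stable $M$ and an $\epsilon>0$ such that
$$R_{i1}(\iota\omega)M(\iota\omega)+\big(R_{i1}(\iota\omega)M(\iota\omega)\big)^*\ge2\epsilon I\quad\text{for all }i\text{ and }\omega.\tag{11}$$
The multiplier $M$ is used only in the analysis.

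**Theorem 1.** Let the graph be undirected and connected at every instant, and let the gains be compatible. Then (4) converges, and (5) converges for any positive exponents.

**Proof.** We first construct a reference signal with respect to which all agents are dissipative. Take $b=1$ in Lemma 5. For a constant $h>0$, define $\phi$ by the linear system
$$G_1^{-1}\dot\phi=-r_1-hM\phi,\qquad\phi(0)=0.$$
Put $w_0=w_1-\phi$ and $\psi_i=w_i-w_0=\delta_i+\phi$.

The transfer matrix $U_i(s)=s\,(R_{i1}(s)G_1^{-1}-G_i^{-1})$ is stable, and
$$R_{i1}r_1=-G_i^{-1}\dot\phi-U_i\phi-hR_{i1}M\phi.$$
Thus (9) becomes
$$r_i=-G_i^{-1}\dot\psi_i-hR_{i1}M\phi-U_i\phi+S_i\delta_i+\varepsilon_i.$$
Multiply by $\psi_i^T$ and integrate. The first term contributes at most $\frac12\delta_i(0)^TG_i^{-1}\delta_i(0)$. Using (11) and $|\delta_i|\le\Delta$, we obtain
$$\int_0^t\psi_i^Tr_i+\|\psi_i\|_t^2\le-h\epsilon\|\phi\|_t^2+hm\|\Delta\|_t\|\phi\|_t+m\left(1+\|\phi\|_t^2+\|\Delta\|_t^2\right).$$
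Fix $h$ with $h\epsilon\ge m+1$. Young's inequality gives a constant $\beta>0$ such that
$$\int_0^t\left(\psi_i^Tr_i+|\psi_i|^2-\beta\Delta^2\right)\le\beta\qquad\text{for all }i\text{ and }t.\tag{12}$$

Consider (4). Since $c_{ij}=c_{ji}$, we have $\sum_ir_i=0$ and $\sum_i\psi_i^Tr_i=\sum_{i<j}c_{ij}a_{ij}|w_i-w_j|^2$. Sum (12) over $i$ and use Lemma 1(1) to get
$$\sum_{i<j}\int_0^t\frac{(c_{ij}-N^2\beta)\,\dot c_{ij}}{\kappa_{ij}}\le N\beta.$$
The left side is the increment of $\sum_{i<j}(c_{ij}-N^2\beta)^2/(2\kappa_{ij})$, so the weights are bounded. Since $\Delta^2\le N\sum_{i<j}\dot c_{ij}/\kappa_{ij}$, Lemma 4 applies.

Consider (5). Apply Lemma 2 to (12) with the weight $\mu_i$. Pointwise,
$$\psi_i^T\hat\xi_i\le\mu_i|\psi_i|^2+\tfrac k4|\hat\xi_i|^2,$$
because $\mu_i=1/k$ wherever $\hat\xi_i\neq0$. Hence (10) gives
$$\int_0^t\psi_i^T\xi_i\le\frac\beta k\left(1+\|\Delta\|_t^2\right)+\frac{k^{1+1/\gamma_i}}{4\tau_i}.\tag{13}$$
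By Lemma 1(1), the left sides sum to at least $\|\Delta\|_t^2/N$. Taking $k=2N^2\beta$ bounds $\|\Delta\|_t$, and Lemma 4 applies again. ∎

For $q=1$, define the polynomial
$$\chi_K(s)=C\operatorname{adj}(sI-A)K=G\det(sI-Z(K)),$$
and write $\chi_i=\chi_{K_i}$. It is linear in $K$.

**Lemma 6.** Admissible gains are compatible in each of the following cases:

(1) $n_o=q$, or all the gains are equal;

(2) $q=1$ and $\chi_i+\theta\chi_j$ is Hurwitz for all $i,j$ and all $\theta>0$.

**Proof.** If $n_o=q$, then $A_{12}$ is zero or empty. So in case (1), $R_{i1}=G_i^{-1}G_1$, and $M=G_1^{-1}$ satisfies (11).

Case (2) is a form of the phase criterion of [11], and we include a proof. The determinant formula for a rank-one update gives $R_{i1}=\chi_1/\chi_i$. Let $\vartheta_i(\omega)$ be the continuous argument of $R_{i1}(\iota\omega)$ with $\vartheta_i(0)=0$. It is odd. It vanishes at $\pm\infty$, because $\chi_1$ and $\chi_i$ are Hurwitz of the same degree.

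If $|\vartheta_i-\vartheta_j|=\pi$ at some frequency, then some $\chi_i+\theta\chi_j$ has an imaginary root. By continuity and compactness of the extended axis, it follows that $\sup|\vartheta_i-\vartheta_j|<\pi$. The odd continuous function $\vartheta=\frac12(\max_i\vartheta_i+\min_i\vartheta_i)$ therefore satisfies $\sup|\vartheta_i-\vartheta|<\pi/2$.

The map $z=(1-s)/(1+s)$ takes the extended imaginary axis onto the unit circle. By Fejér's theorem, $-\vartheta$ is a uniform limit of functions $\operatorname{Im}f(z)$ with $f$ a real polynomial. For a close enough approximation, every $\operatorname{Re}(R_{i1}e^{f(z)})$ has a positive minimum on the circle. Take for $M$ a Taylor polynomial in $z$ of $e^{f(z)}$ of sufficiently high degree. Its only possible pole is $s=-1$, and it satisfies (11). ∎

**Remark 1.** Even for equal gains, Theorem 1 covers the node-based protocol on switching graphs, where the Lyapunov function of [1] does not apply; see [1, Remark 4].

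### 3.3 Divergence Under Incompatible Gains

**Theorem 2.** Let $K'$ and $K''$ be admissible, and consider either of the following networks.

(1) Protocol (4) runs on a fixed undirected connected graph. Here $N'\ge1$ agents use $K'$, the other $N''\ge1$ use $K''$, and $N''K'+N'K''$ has a zero with positive real part.

(2) Protocol (5) runs on two mutually connected agents with gains $K',K''$ and $\gamma_1=\gamma_2=1$, and $\tau_1K'+\tau_2K''$ has a zero with positive real part.

Then for any initial weights there is a nonempty open set of initial states from which $\max_{i,j}|\eta_i-\eta_j|$ grows exponentially and some weight tends to infinity. If $B\ne0$ and all $F_i$ equal $F$, then for each such initial state $\max_{i,j}|x_i-x_j|$ is unbounded for every $F$ outside a proper linear subspace.

**Proof.** Let $s_0$ be the given zero. We write both networks in the form
$$\dot e=\mathbf Ae-\mathbf Kr,\qquad\delta=\mathbf Ce.$$

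In case (1), let agent $N$ use $K''$, and stack $e_i=\eta_i-\eta_N$ and $r_i$ for $i<N$. Since $r_N=-\sum_{i<N}r_i$,
$$\mathbf A=I\otimes A,\qquad\mathbf C=I\otimes C,\qquad\mathbf K=\mathrm{diag}(K_1,\dots,K_{N-1})+\mathbf 1\mathbf 1^T\otimes K_N.$$
Let $(z,\rho)$ solve (8) for $N''K'+N'K''$ at $s_0$. Assign $(e_i,r_i)=(z,N''\rho)$ to the agents using $K'$ and $(0,-N'\rho)$ to the others. This solves (8) for $(\mathbf A,\mathbf K,\mathbf C)$ at $s_0$.

In case (2), let $e=\eta_1-\eta_2$ and $c=\|Ce\|_t^2$. Then $d_i=d_i(0)+\tau_ic$, so we may take $r=c\,\delta$ and
$$\mathbf A=A-(d_1(0)K'+d_2(0)K'')C,\qquad\mathbf C=C,\qquad\mathbf K=\tau_1K'+\tau_2K''.$$
Since $\mathbf A$ agrees with $A$ on $\ker C$, $s_0$ is again a zero.

In both cases $\mathbf G=\mathbf{CK}>0$. The system thus has coordinates $(\delta,\zeta)$ as in (7), with a matrix $\mathbf Z$ that has the eigenvalue $s_0$. Let $c_{\min}$ be the smallest edge weight in case (1), and $c$ in case (2). Lemma 1(1) gives
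$$\delta^Tr\ge c_{\min}|\delta|^2/N^2.\tag{14}$$
In particular, $|\zeta|^2+\delta^T\mathbf G^{-1}\delta$ grows at most exponentially, so all solutions are global.

Choose $\sigma\in(0,\operatorname{Re}s_0)$ that is not the real part of an eigenvalue of $\mathbf Z$. Solving Lyapunov equations on the stable and antistable subspaces of $\mathbf Z-\sigma I$ gives a symmetric $P$ with a positive eigenvalue and
$$(\mathbf Z-\sigma I)^TP+P(\mathbf Z-\sigma I)\ge I.$$
Let $W=\zeta^TP\zeta-\delta^T\mathbf G^{-1}\delta$. By (7),
$$\dot W-2\sigma W\ge|\zeta|^2-m|\zeta||\delta|-m|\delta|^2+2\delta^Tr,$$
with $m$ independent of the initial state. By (14), the right side is nonnegative once $c_{\min}$ exceeds some constant $c_*$. The weights never decrease. Hence the open set $\Omega=\{W>0,\ c_{\min}>c_*\}$ is forward invariant, and in it $W$ grows at least like $e^{2\sigma t}$.

To reach $\Omega$ from the given initial weights, pick $e^0$ with $W(e^0)>0$ and all $w_i$ distinct, and start at $\varrho e^0$. In the variable $e/\varrho$ and the time $\varrho^2t$, the weight equations are unchanged, while the right side of the state equation is multiplied by $\varrho^{-2}$. When this factor is zero, the state is constant and every edge weight grows linearly. By continuous dependence, the solution enters $\Omega$ for large $\varrho$, and so do all solutions with nearby initial states. Their weights cannot all stay bounded, since Lemmas 1(1) and 4 would then give $e\to0$.

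For the last claim, note that $|\delta|\le m|\zeta|$ in $\Omega$, so $|\dot\zeta|\le m|\zeta|$. For a small fixed $h$ this gives $|\int_t^{t+h}\zeta|\ge h|\zeta(t)|/2$. Thus $J(t)=\int_t^{t+h}e$ is unbounded, and it does not depend on $F$. The vector $\tilde x=(x_i-x_N)_{i<N}$ obeys
$$\dot{\tilde x}=(I\otimes(A+BF))\tilde x+(I\otimes BF)e.$$
If $\tilde x$ is bounded, so is $(I\otimes BF)J$. The matrices $F$ for which $(I\otimes BF)J$ is bounded form a linear subspace. It is proper because $B\ne0$ and $J$ is unbounded. ∎

**Remark 2.** For single-output agents of any order, these results reduce the problem to pairs of designs. If every $\chi_i+\theta\chi_j$ is Hurwitz, all undirected connected networks built from the designs converge. If one has a root with positive real part, then $\theta$ may be taken rational, and some network built from those two designs diverges. The borderline case, in which roots touch the imaginary axis without crossing it, is not decided here and is not needed below.

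### 3.4 Agents That Tolerate All Designs

**Theorem 3.** Consider the condition
$$n_o=q,\qquad\text{or}\qquad q=1\ \text{ and }\ n_o\le3.\tag{15}$$
If (15) holds, then (4) and (5) converge for all admissible gains, on every graph that is undirected and connected at each instant. If (15) fails, there are admissible gains for which the divergence of Theorem 2 occurs. This holds for (4) on every fixed undirected connected graph, and for (5) with two agents and $\gamma_1=\gamma_2=1$, whatever the rates $\kappa_{ij}$ and $\tau_i$.

**Proof.** For $q=1$, let $\chi_u$ be the characteristic polynomial of the unobservable part, which is Hurwitz. Then $\chi_K/\chi_u$ is a polynomial of degree $n_o-1$. By pole placement, every polynomial of this degree with positive leading coefficient occurs for some $K$ with $G>0$.

Suppose that (15) holds. If $n_o=q$, apply Lemma 6(1) and Theorem 1. Otherwise each $\chi_i/\chi_u$ has degree at most two and positive coefficients. Positive combinations have the same properties and are therefore Hurwitz. Apply Lemma 6(2) and Theorem 1.

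Suppose that (15) fails. It suffices to find gains $K',K''$, each with $G>0$ and Hurwitz $Z$, whose sum has a zero with positive real part. Indeed, for large $\varrho$, Lemma 3 then lets us use $\varrho K'/N''$ and $\varrho K''/N'$ in Theorem 2(1), or $\varrho K'/\tau_1$ and $\varrho K''/\tau_2$ in Theorem 2(2).

*Case $q=1$, $n_o\ge4$.* Choose
$$\chi_{K'}=64\,\chi_u(s)(s+1)^{n_o-1},\qquad\chi_{K''}=\chi_u(s)(s+1)^{n_o-4}(s+16)^3.$$
Their sum has roots with real part $2/13$, because
$$64(s+1)^3+(s+16)^3=5(s+4)(13s^2-4s+208).\tag{16}$$

*Case $q\ge2$, $n_o>q$.* Now $A_{12}\ne0$, so there are orthonormal $\ell_1,\ell_2\in\mathbf R^q$ with $\ell_1^TA_{12}\ne0$ and $\ell_2^TA_{12}\ne0$. Fix $H''$ with $A_{22}-H''A_{12}$ Hurwitz.

Heymann's lemma [14], in dual form, states that if $(X,Y)$ is observable and $\ell^TY\ne0$, then $(X-H_0Y,\ell^TY)$ is observable for some $H_0$. Such $H_0$ are then dense, since observability is the nonvanishing of a polynomial in $H_0$. Applying this modulo $\mathcal N$ shows that $(A_{22}-H_0A_{12},\ell_1^TA_{12})$ is detectable for a dense set of $H_0$.

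Put $\Pi=\ell_2\ell_2^T$. The quantity
$$\operatorname{tr}\big(A_{22}-[H_0\Pi+H''(I-\Pi)]A_{12}\big)=\text{const}-\ell_2^TA_{12}H_0\ell_2\tag{17}$$
is a nonconstant affine function of $H_0$. Choose $H_0$ in the dense set so that (17) is positive. By detectability, there is a vector $g$ such that $H'=H_0+g\ell_1^T$ makes $A_{22}-H'A_{12}$ Hurwitz. Orthogonality gives $H'\Pi=H_0\Pi$.

For $0<\epsilon<1/2$, the matrices $G'=\epsilon I+(1-2\epsilon)\Pi$ and $G''=I-G'$ are positive definite. Let $K'$ and $K''$ have the data $(G',H')$ and $(G'',H'')$. Then
$$Z(K'+K'')=A_{22}-(H'G'+H''G'')A_{12}.$$
Its trace tends to (17) as $\epsilon\to0$. For small $\epsilon$ it therefore has an eigenvalue with positive real part. ∎

## 4 Consensus with Distinct Adaptation Exponents

In Theorem 2(2) the two weights grow in a fixed proportion, so adaptation keeps reinforcing the same unstable combination of designs. Different exponents prevent this, in networks of any size.

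**Theorem 4.** Let the graph be undirected and connected at every instant, and suppose that $\min_i\gamma_i$ is attained by exactly one agent. Then (5) converges for all admissible gains, whether or not (15) holds.

**Proof.** Let $E(t)=1+\|\Delta\|_t^2$ on the maximal interval of a solution. We bound $E$ using only the following two properties of an agent $b$.

- (P1) The inequality of Lemma 1(3) holds at all times with fixed $p_i$ and $\lambda$.
- (P2) $d_b(t)^{\gamma_b}\le mE(t)^{\gamma_0}$ for some $\gamma_0$ with $0\le\gamma_0<\min_{i\ne b}\gamma_i$.

Take for $b$ the agent with the smallest exponent. By Lemma 1(1), (P1) holds with $p_i=1$ and $\lambda=1/N$. Since $d_b(t)\le d_b(0)+\tau_bN^2\|\Delta\|_t^2$, (P2) holds with $\gamma_0=\gamma_b$.

For $i\ne b$, write (9) as
$$G_i^{-1}\dot\delta_i=-r_i+f_i,\qquad f_i=R_{ib}r_b+S_i\delta_i+\varepsilon_i.$$
Since $d_b$ is nondecreasing, $\|r_b\|_t\le Nd_b(t)^{\gamma_b}\|\Delta\|_t$. Hence (P2) gives
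$$\|f_i\|_t\le mE(t)^{\gamma_0+1/2}.\tag{18}$$
Moreover, for all $s$,
$$\int_0^s\delta_i^T(r_i-f_i)\le\tfrac12\delta_i(0)^TG_i^{-1}\delta_i(0).$$
Apply Lemma 2 with the weight $\mu_i$, and then use (10) and (18). For every $t$ and every constant $k>0$,
$$\begin{aligned}\int_0^t\delta_i^T\xi_i&\le\frac mk+\frac{\|\delta_i\|_t\|f_i\|_t}{k}+\|\delta_i\|_t\|\hat\xi_i\|_t\\&\le m\left(\frac{E(t)^{1+\gamma_0}}k+E(t)^{1/2}k^{1/(2\gamma_i)}\right).\end{aligned}\tag{19}$$

Fix $\gamma$ with $\gamma_0<\gamma<\min_{i\ne b}\gamma_i$. Since $m$ does not depend on $k$, for each fixed $t$ we may use the constant $k=E(t)^\gamma$ in (19). Multiplying by $p_i$, summing, and using (P1) gives
$$\lambda\,(E(t)-1)\le m\Big(E(t)^{1+\gamma_0-\gamma}+\sum_{i\ne b}E(t)^{\frac12+\frac{\gamma}{2\gamma_i}}\Big).$$
Every exponent on the right is less than one. Thus $E$ is bounded, and Lemma 4 completes the proof. ∎

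**Remark 3.** Protocol (5) has the same $n+1$ states per agent, and exchanges the same signals, as the node-based protocol of [1]. If each agent draws $\gamma_i$ independently and uniformly from $[1,2]$, the hypothesis holds with probability one. Agent $b$ plays the part of the designated root of [8], but no agent needs to know who $b$ is.

**Remark 4.** By Theorem 3, the hypothesis on the exponents cannot be dropped. The bound on $E$ obtained above deteriorates as the two smallest exponents approach each other, and no bound uniform in the exponents is claimed.

## 5 Extensions to Directed Graphs and Nonidentical Agents

A directed graph contains a spanning tree exactly when its set of roots $\mathcal R$ is nonempty. Number the agents so that $1\in\mathcal R$. Only the designs within $\mathcal R$ need any restriction.

**Theorem 5.** Let the graph be fixed and contain a directed spanning tree, and let all gains be admissible. Then (5) converges in each of the following cases:

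(1) there is only one root;

(2) the gains of the roots are compatible, as they are under (15);

(3) $\min_{i\in\mathcal R}\gamma_i$ is attained by exactly one root.

**Proof.** The roots induce a strongly connected graph and receive nothing from other nodes, so they form a closed subsystem. We first show that its weights are bounded. In case (1) the only weight is constant. In case (2), note that the derivation of (13) did not use the symmetry of the graph. Sum (13) over $\mathcal R$ with the weights $p_i$ of Lemma 1(2), and take $k$ large. In case (3), apply the proof of Theorem 4 to the subsystem, with (P1) supplied by Lemma 1(3).

Now consider the whole network with $b=1$. Property (P1) holds by Lemma 1(3), and (P2) holds with $\gamma_0=0$ because $d_1$ is bounded. The proof of Theorem 4 gives convergence. ∎

Case (1) is the leader-follower setting. For the node-based protocol, the obstruction of Theorem 3 therefore disappears as soon as there is a leader.

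Independent design is especially natural when the agents have different models. We assume that they share their non-decaying modes, in the spirit of the internal model principle [15].

**Corollary 1.** Let agent $i$ have a stabilizable and detectable model $(A_i,B_i,C_i)$ with $q$ independent outputs. Suppose that $(A_i,C_i)$ is similar to $(\mathrm{diag}(A_0,T_i),[C_0\ \ D_i])$, where $(A_0,C_0)$ is common and $T_i$ is Hurwitz. Let each agent form (2), (3) and (5) from its own model, in its own coordinates. Then Theorems 4 and 5(3) hold with $y_i-y_j\to0$ in place of $x_i-x_j\to0$.

**Proof.** Put $A=\mathrm{diag}(A_0,T_1,\dots,T_N)$ and $C=[C_0\ \ D_1\ \cdots\ D_N]$. Transform $\eta_i$ and $K_i$ to the given form and pad them with zeros. Then (6) holds and $CK_i>0$.

In a solution of (8) for $K_i$ with $\operatorname{Re}s\ge0$, the components of $z$ belonging to $T_j$, $j\ne i$, vanish. Lemma 3 for agent $i$ then forces $z=0$, so $Z_i$ is Hurwitz. The matrix $A-K_1C$ is block triangular with Hurwitz diagonal blocks. These are the only consequences of admissibility used in Lemmas 4 and 5 and in the two theorems. Hence the weights converge, $v_i\to0$, and $w_i-w_j\to0$. Since $y_i=C_iv_i-w_i$, the claim follows. ∎

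## 6 Examples

In these examples the agents are chains of $n$ integrators. When only the first state is measured, $K=[k_1\ \cdots\ k_n]^T$ has $\chi_K=k_1s^{n-1}+\dots+k_n$. For $n=3$ this is the model simulated in [1], and by Theorem 3 any solutions of (2) may be mixed.

**Example 1 (an additional sensor).** Let $n=3$ and measure the first two states. The gains
$$K'=\begin{bmatrix}2&-1\\-1&2\\7&-2\end{bmatrix},\qquad K''=\begin{bmatrix}2&1\\1&2\\-7&-2\end{bmatrix}$$
have positive definite $G$, with $H'=[4\ \ 1]$ and $H''=[-4\ \ 1]$. Thus $Z(K')=Z(K'')=-1$, and large multiples of both are admissible. However, $Z(K'+K'')=1$, so Theorem 2 applies.

**Example 2 (an additional integrator).** Let $n=4$ and measure the first state. For large $\varrho$, the gains
$$K'=64\varrho\,[1\ \ 3\ \ 3\ \ 1]^T,\qquad K''=\varrho\,[1\ \ 48\ \ 768\ \ 4096]^T$$
are admissible. By (16), two agents using them with $\tau_1=\tau_2$ and $\gamma_1=\gamma_2=1$ diverge from an open set of initial states. By Theorem 4, the same two agents converge from every initial condition whenever $\gamma_1\ne\gamma_2$.

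**Example 3 (different bandwidths).** Let $n\ge4$, measure the first state, and let $\chi_i$ be a large multiple of $(s+\omega_i)^{n-1}$ with $\omega_i>0$. Put $\nu=\max_i\omega_i/\min_i\omega_i$. The largest phase difference between two of these polynomials on the imaginary axis is $(n-1)(2\arctan\sqrt\nu-\pi/2)$. The condition of Lemma 6(2) is therefore
$$\nu<\tan^2\Big(\frac\pi4+\frac\pi{2(n-1)}\Big).$$
The bound is about $13.9$ for $n=4$, $5.8$ for $n=5$, and $2.0$ for $n=10$, and it tends to $1$ as $n\to\infty$. Theorem 4 places no restriction on $\nu$.

## 7 Conclusion

For identical stabilizable and detectable agents on undirected connected graphs, the protocols of [1] tolerate all independent solutions of their LMI exactly under condition (15). For all other agents, individually valid designs can cause exponential divergence. Giving the node weights exponents with a unique minimum removes the need for a common gain, without added states or communication. A comparable repair of the edge-based protocol, and independent design on switching directed graphs, are not addressed here.
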